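\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\phil}{\phi^{\mathtt L}}

\begin{document}

\title{On Semiglobal Observers for Analytic Input-Affine Systems with Lipschitz Commands: One Small Probing Signal Makes Observability Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observable nonlinear system may have inputs under which its state cannot be reconstructed, and general observer designs exclude these inputs by assumption. We show that one fixed, arbitrarily small signal added to the input, for instance a Weierstrass function, removes the need for this assumption. For every observable, real analytic, input-affine system evolving in a known compact set, we construct a finite-dimensional observer that converges for all commands with given amplitude and rate bounds. It has any prescribed exponential rate, an overshoot bound and an order independent of that rate, and bounded periodic gains, and it is robust to measurement noise. No rank condition is required. Observability is necessary for this performance, and in the single-input case a continuous periodic signal provides it for all these systems if and only if it is Lipschitz on no interval. Non-affine analytic systems are covered with one more derivative on the command and on the probing signal. With decaying probing, possibly unbounded gains and no noise, we also obtain semiglobal output feedback regulation of every observable analytic system that has a locally Lipschitz, globally stabilizing state feedback.
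\end{abstract}

\section{Introduction and Problem Formulation}
\label{sec1}

We study the state observation problem for the control system\footnote{The mappings $f$ and $h$ are real analytic on the whole space. We use $|\cdot|$ for the maximum norm and $\nabla:=(\partial/\partial x)^\top$. Bounds on derivatives of locally Lipschitz signals hold almost everywhere.}
\begin{equation}
\label{sys}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
with $x\in\rea^n$, $u\in\rea^m$ and $y\in\rea^p$. Except in Section \ref{sec4} the system is input-affine, that is,
\begin{equation}
\label{aff}
f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x).
\end{equation}
We call \eqref{sys} \emph{observable} if, for any two distinct initial states, some piecewise constant input makes the two outputs differ at some time \cite{HK}. This weak property says nothing about the input that is actually applied, which may be singular, that is, unable to separate the states. We therefore let
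\begin{equation}
\label{inp}
u=v+d(t),\qquad |v|\le R,\quad |\dot v|\le R .
\end{equation}
Here $d$ is a small \emph{probing signal}, fixed once and for all. The \emph{command} $v$ is any Lipschitz signal obeying the bounds. It is not known in advance, and it may be generated by feedback or chosen to counteract $d$. Given a compact set $X$ that contains the trajectory, we look for a system
\begin{equation}
\label{gen}
\dot\chi=F(t,\chi,y,u),\qquad \hat x=H(t,\chi,y,u),
\end{equation}
of finite order and periodic in $t$, such that $\hat x-x\to0$ for every command.

Three lines of work are relevant to this problem.
\begin{itemize}
\item \emph{Kazantzis--Kravaris--Luenberger observers} (KKLO) \cite{KK} and \emph{parameter estimation-based observers} (PEBO) \cite{PEBO}, which Yi, Ortega and Zhang combined into the [KKL+PEB]O \cite{YOZ}. All of them rest on a partial differential equation (PDE). For autonomous systems, backward distinguishability suffices for a KKLO \cite{AP}. With inputs, the general existence theorems \cite{BA,YFO} assume that the applied input distinguishes the states, and their coordinate change depends on its whole history. For state-affine systems, observability along the applied input is enough \cite{WOB}.
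\item \emph{High-gain observers}, which classically require observability for all inputs \cite{GK}. The closest result to ours is that of Besan\c{c}on and \c{T}iclea \cite{BT}, who immerse rank-observable systems into a triangular form. They assume an excitation condition on the applied input.
\item \emph{Input design.} Analytic systems have universal inputs, which separate all distinguishable states \cite{SUS}, and one smooth input is universal for all of them \cite{SW}. These theorems prescribe the entire input and do not provide an observer. Signal injection \cite{COM,VO} leaves the command free and gives approximations of ``virtual outputs'' such as $L_{f_i}h$.
\end{itemize}

In \cite{YOZ} signal injection is mentioned as a means to simplify the PDE. That paper also asks for an existence theory for control systems, for coordinate changes $\phi(x,u)$, and for output feedback without excitation conditions. We answer these questions in the setting where probing is allowed.
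\begin{itemize}
\item[(C1)] One explicit signal $d$, of arbitrarily small amplitude, gives every observable system \eqref{sys}, \eqref{aff} an exactly convergent, noise-robust and arbitrarily fast observer, for every $X$ and $R$ (Proposition \ref{main}).
\item[(C2)] Observability is necessary for arbitrarily fast convergence with a fixed overshoot bound. For $m=1$, the continuous periodic signals that provide it for all these systems are exactly those that are Lipschitz on no interval (Proposition \ref{conv}).
\item[(C3)] A coordinate change $\phi(x,u)$ extends (C1) to non-affine systems with smoother commands. With time-varying, possibly unbounded gains it yields semiglobal output feedback regulation in the absence of noise, even if the equilibrium input is singular (Corollary \ref{cor} and Proposition \ref{sep}).
\end{itemize}

Section \ref{sec2} prepares two tools. Section \ref{sec3} contains the observer and the converse results, and Section \ref{sec4} treats non-affine systems and output feedback. Examples follow in Section \ref{sec5} and open questions in Section \ref{sec6}.

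\section{Preliminaries}
\label{sec2}

\subsection{Virtual outputs and the KKLO PDE}

We arrange the iterated Lie derivatives of the output in $p$ trees. The roots have depth zero and carry the functions $h_1,\dots,h_p$. A node $w$, of depth $|w|$, carries a function $\phi_w$ and has children $w0,\dots,wm$, which carry $\phi_{wi}:=L_{f_i}\phi_w$. Along the solutions of \eqref{sys}, \eqref{aff},
\begin{equation}
\label{tree}
\dot\phi_w=\phi_{w0}+\sum_{i=1}^m u_i\phi_{wi}.
\end{equation}
Given a depth $K$, let $\phi:=\col(\phi_w)_{|w|\le K}:\rea^n\to\rea^{n_\xi}$, with the roots listed first.

\begin{proposition}
\label{pde}\rm
Consider the system \eqref{sys}, \eqref{aff} under the following assumption.
\begin{itemize}
\item[\bf A1] The system is observable.
\end{itemize}
For every compact set $X$ there exist $K\ge1$, $c_0>0$, $\gamma\in(0,1]$, globally Lipschitz mappings $F_0,\dots,F_m:\rea^{n_\xi}\to\rea^{n_\xi}$ and a continuous mapping $\phil:\rea^{n_\xi}\to\rea^n$ such that, for all $x\in X$ and $z\in\rea^{n_\xi}$,
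\begin{align}
\nabla\phi^\top(x)f_i(x)&=F_i(\phi(x)),\label{clos}\\
|\phil(z)-x|&\le c_0|z-\phi(x)|^\gamma.\label{inv}
\end{align}
\end{proposition}

\begin{proof}
We may enlarge $X$ to a closed cube. Put $\Delta_w(x,x'):=\phi_w(x)-\phi_w(x')$. Differentiation along the vector field $(f_i(x),f_i(x'))$ maps $\Delta_w$ to $\Delta_{wi}$.

Fix a point of $X\times X$. The ring of analytic germs at this point is Noetherian, so the ideals generated by $\{\Delta_w:|w|\le k\}$ are eventually constant in $k$. Hence there are an integer $k$ and an open neighborhood $V$ on which every $\Delta_w$ of depth $k+1$ is a combination, with coefficients analytic on $V$, of those of depth at most $k$. By the Leibniz rule, the set of such combinations is stable under the above differentiations. It therefore contains every $\Delta_w$.

Cover $X\times X$ by finitely many compact neighborhoods, each inside such a set $V$, and let $K\ge1$ bound the corresponding integers $k$. For every node $w$ we get a constant $L_w$ with
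\begin{equation}
\label{lip}
|\phi_w(x)-\phi_w(x')|\le L_w|\phi(x)-\phi(x')|,\quad x,x'\in X.
\end{equation}
Thus each $\phi_w$ is a Lipschitz function of $\phi$ on $X$. Real-valued Lipschitz or H\"older functions on a subset of a metric space extend to the whole space with the same constants \cite{MCS}. This gives \eqref{clos}.

Suppose now that $x,x'\in X$ and $\phi(x)=\phi(x')$. By \eqref{lip}, all $\Delta_w$ vanish at $(x,x')$. Under a constant input each $\Delta_w$ is an analytic function of time, all of whose derivatives vanish initially by \eqref{tree}. So all $\Delta_w$ remain zero, and by iteration this holds for piecewise constant inputs. Assumption {\bf A1} gives $x=x'$.

The continuous subanalytic functions $|x-x'|$ and $|\phi(x)-\phi(x')|$ thus have the same zeros on the compact set $X\times X$. The \L ojasiewicz inequality \cite[Theorem 6.4]{BM} then gives $|x-x'|\le c_0|\phi(x)-\phi(x')|^\gamma$ for some $c_0$ and $\gamma\in(0,1]$. We take for $\phil$ a H\"older extension of $(\phi|_X)^{-1}$.
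\end{proof}

For any matrix $\Lambda$, the mapping
\begin{equation}
\label{B}
B(z,u):=F_0(z)+\sum_{i=1}^mu_iF_i(z)-\Lambda z
\end{equation}
consequently satisfies
\begin{equation}
\label{kkl}
\nabla\phi^\top(x)f(x,u)=\Lambda\phi(x)+B(\phi(x),u),\quad x\in X.
\end{equation}
This is the PDE of \cite{YOZ}, with the virtual output $\phi(x)$ in place of $h(x)$. The difficulty is that $\phi(x)$ is not measured.

\subsection{Rough probing signals}

\begin{definition}\rm
A continuous signal $d:[0,\infty)\to\rea^m$ is \emph{rough} if, on every compact interval $J$ of positive length, the only Lipschitz function $a=\col(a_0,\dots,a_m)$ for which
$$
Ta:=a_0+\sum_{i=1}^ma_id_i
$$
vanishes on $J$ is $a=0$.
\end{definition}

For $m=1$ this means that $d$ is Lipschitz on no interval. Indeed, if $Ta=0$ then $d=-a_0/a_1$ near any point where $a_1\ne0$, and if $d$ is Lipschitz on $J$ we may take $a=\col(-d,1)$.

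For any $m$, an example of period one is
\begin{equation}
\label{wei}
d_i(t)=\varepsilon\sum_{j=0}^\infty2^{-\alpha_ij}\cos(2\pi2^jt),
\end{equation}
where $0<\alpha_1<\dots<\alpha_m<1$ and $\varepsilon>0$ is arbitrary. The function $d_i$ is H\"older with exponent $\alpha_i$, and at no point with a larger exponent \cite{HAR}. If $Ta=0$ and $i\ge1$ is the first index with $a_i\not\equiv0$, solving for $d_i$ on a subinterval contradicts this fact. Hence $a=0$.

\begin{proposition}
\label{ker}\rm
Let $d$ be rough, $J=[t_1,t_2]$ with $0\le t_1<t_2$, and $\epsilon>0$. There is a smooth kernel $\kappa:J\to\rea^{m+1}$, supported in the interior of $J$, such that every Lipschitz $a:J\to\rea^{m+1}$ satisfies
\begin{equation}
\label{kerin}
\Big|\int_J\kappa\,Ta\,dt-a(t_1)\Big|\le\epsilon\,\sup_J\,(|a|+|\dot a|).
\end{equation}
\end{proposition}

\begin{proof}
The set $\mathcal A$ of functions with $|a|\le1$ and $|\dot a|\le1$ is convex, symmetric and compact for uniform convergence. For a fixed index $i$, the set $\{(Ta,a_i(t_1)):a\in\mathcal A\}$ is therefore convex and compact in $L^2(J)\times\rea$. By roughness it does not contain $(0,\epsilon/2)$. Strict separation gives $\kappa_i\in L^2(J)$ and $\beta\in\rea$ with
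$$
\beta a_i(t_1)-\int_J\kappa_i\,Ta\,dt<\beta\epsilon/2,\qquad a\in\mathcal A.
$$
Taking $a=0$ shows $\beta>0$, so we may assume $\beta=1$. By symmetry, the left-hand side is then less than $\epsilon/2$ in absolute value. Since $T\mathcal A$ is bounded in $L^2(J)$, we can replace $\kappa_i$ by a smooth, compactly supported function at a further cost of $\epsilon/2$. Homogeneity gives \eqref{kerin}.
\end{proof}

\subsection{Remarks}

\noindent{\bf R1}\quad Stationary chains of ideals are a classical tool in observability theory \cite{SUS,GK}. Their link with Lipschitz bounds goes back to Pham and Teissier \cite{PT}. An immersion by iterated Lie derivatives is used in \cite{BT} under the rank condition.

\smallskip
\noindent{\bf R2}\quad The principle that an irregular signal cannot be cancelled by regular ones underlies the deterministic Norris lemma of Hairer and Pillai \cite{HP} and the ``true roughness'' of Friz and Shekhar \cite{FS}. Our definition is a qualitative variant of theirs.

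\section{A [KKL+PEB] Observer with Probing}
\label{sec3}

The observer runs the KKLO associated with \eqref{kkl}, with an estimate of $\phi(x)$ as its injected signal. As in a PEBO, the offset $\theta:=\phi(x)-\xi$ between $\phi(x)$ and the KKLO state is then identified. This offset is not constant, but its drift is driven by the estimation error. It is thus enough to have an estimator with an arbitrarily small gain from $(\theta,\dot\theta)$ to its own error.

\subsection{The parameter estimator}

Fix $\rho>0$. For a signal $s$ defined from an initial time $t_0\ge0$, let
$$
\|s\|_t:=\sup_{t_0\le\tau\le t}e^{-\rho(t-\tau)}|s(\tau)|.
$$
Note that $e^{\rho t}\|s\|_t$ is nondecreasing. A \emph{gauge} is a positive continuous function on $[0,\infty)$. For use in Section \ref{sec4}, we allow the bound $R$ in \eqref{inp} to be a gauge.

The estimator receives locally bounded measurable signals $r$ and $b$. They are related to an unknown, locally Lipschitz signal $\theta=\col(\theta_w)_{|w|\le K}$ by the regression model
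\begin{equation}
\label{reg}
\begin{aligned}
\dot\theta_w&=\theta_{w0}+\sum_{i=1}^mu_i\theta_{wi}+b_w,&&|w|<K,\\
r_w&=\theta_w+\nu_w,&&|w|=0,
\end{aligned}
\end{equation}
where $\nu$ is noise.

\begin{proposition}
\label{est}\rm
Let $d$ be rough, $K\ge1$, $\rho>0$, and let $R,\eta$ be gauges. There exist a gauge $C$ and a linear system of order $2(n_\xi-p)$,
\begin{equation}
\label{filt}
\begin{aligned}
\dot\zeta&=M(t,v)\zeta+G(t)\col(r,b)\\
\hat\theta&=N(t,v)\zeta+\col(r,0),
\end{aligned}
\end{equation}
smooth in $t$ and affine in $v$, with the following property. For all $t_0\ge0$, all $\zeta(t_0)$, all signals satisfying \eqref{inp} and \eqref{reg}, and all $t\ge t_0+1/\rho$,
\begin{equation}
\label{estin}
|\hat\theta(t)-\theta(t)|\le\eta(t)S(t)+C(t)\|\nu\|_t,
\end{equation}
where
$$
S(t):=\|\theta\|_t+\|\dot\theta\|_t+e^{-\rho(t-t_0)}|\zeta(t_0)|.
$$
If $d$ is periodic and $R,\eta$ are constant, then $M,G,N$ can be taken periodic and $C$ constant.
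\end{proposition}

\begin{proof}
The estimator has $K$ levels. At the roots $\hat\theta_w:=r_w$, and level $k$ computes the estimates at depth $k$ from those at depth $k-1$. Put $\delta:=1/(2K\rho)$.

\textbf{1) Structure of level $k$.} For a node $w$ of depth $k-1$ define
$$
a_w:=\col\Big(\theta_{w0}+\sum_{i=1}^mv_i\theta_{wi},\ \theta_{w1},\dots,\theta_{wm}\Big).
$$
Then \eqref{inp} and \eqref{reg} give
\begin{equation}
\label{aw}
\begin{aligned}
\dot\theta_w-b_w&=Ta_w,\\
|a_w|+|\dot a_w|&\le(1+2mR)(|\theta|+|\dot\theta|).
\end{aligned}
\end{equation}

Level $k$ has its own partition of $[0,\infty)$ into consecutive intervals, called slots. They have length at most $\delta$, and each bounded set meets finitely many. To a slot $J$, starting at $t_J$, we attach
\begin{itemize}
\item a smooth function $g_J\ge0$ supported inside its first third, with damping factor $q_J:=\exp(-\int g_J\,dt)$;
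\item a kernel $\kappa_J$ given by Proposition \ref{ker} on its middle third.
\end{itemize}
The node $w$ has two registers in $\rea^{m+1}$, one active in the even slots and the other in the odd ones. The inactive register is constant, and the active one obeys
\begin{equation}
\label{regi}
\dot\zeta_w=-g_J\zeta_w-\dot\kappa_J\hat\theta_w-\kappa_Jb_w.
\end{equation}
Let $\hat a_w$ be a convex combination of the two registers, with smooth weights. It equals the inactive register in the first two thirds of each slot, and passes to the active one during the last third. Finally, set
$$
\hat\theta_{wi}:=\hat a_{w,i}\ \ (i\ge1),\qquad
\hat\theta_{w0}:=\hat a_{w,0}-\sum_{i=1}^mv_i\hat a_{w,i}.
$$
Stacking all registers in $\zeta$ gives a system of the form \eqref{filt} and of the stated order.

\textbf{2) Error of one level.} Let $t_J\ge t_0$. Integrating \eqref{regi} by parts and using \eqref{aw}, we find that from the end of the middle third of $J$ to the end of the next slot the register holds
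\begin{equation}
\label{held}
q_J\zeta_w(t_J)+\int\kappa_J\,Ta_w\,dt-\int\dot\kappa_J(\hat\theta_w-\theta_w)\,dt.
\end{equation}
At any time $s$ in this range, the middle term differs from $a_w(s)$ by at most
$$
(\epsilon_J+s-t_J)\sup_{[t_J,s]}(|a_w|+|\dot a_w|),
$$
where $\epsilon_J$ is the accuracy of $\kappa_J$ in \eqref{kerin}. The registers read at time $s$ were filled in the current or the preceding slot. So $s-t_J$ is at most the total length of these two slots, and in particular at most $2\delta$.

Let $E_k$ be the largest error $|\hat\theta_w-\theta_w|$ at depth $k$, so that $E_0=|\nu|$. Fix $t\ge t_0+1/\rho$ and put $I:=[t-1/\rho,t]$. Let $Q$ be the maximum of $q_J|\zeta(t_J)|$ over the slots, of all levels, with $t_J\in I$. Given any gauge $\epsilon_k$, sufficiently short slots and sufficiently accurate kernels at level $k$ ensure
\begin{equation}
\label{lev}
E_k(s)\le\epsilon_k(s)S(s)+C_k(s)\Big(\sup_{[s-2\delta,s]}E_{k-1}+Q\Big)
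\end{equation}
whenever $[s-2\delta,s]\subset I$. The gauge $C_k\ge1$ depends only on $R$ and on the slots and kernels of level $k$. None of these choices depends on $t$, $t_0$ or the signals.

\textbf{3) Choice of the levels.} On $I$ we have $S(s)\le3S(t)$ and $\|\nu\|_s\le3\|\nu\|_t$. Put $\Pi_k(t):=\prod_{j=k+1}^K\max_IC_j$. Since $2K\delta=1/\rho$, we can iterate \eqref{lev} down to the roots and obtain
\begin{equation}
\label{iter}
\begin{aligned}
|\hat\theta(t)-\theta(t)|\le{}&3S(t)\sum_{k=1}^K\Pi_k(t)\max_I\epsilon_k\\
&+\Pi_0(t)\big(3\|\nu\|_t+KQ\big).
\end{aligned}
\end{equation}
The factor $\Pi_k$ involves only the levels $k+1,\dots,K$. We therefore design the levels in the order $K,K-1,\dots,1$, and choose $\epsilon_k$ so that $\Pi_k(t)\max_I\epsilon_k\le\eta(t)/(6K)$ for all $t\ge1/\rho$. Such a gauge exists, because $\epsilon_k(s)$ is constrained only by the times $t\in[s,s+1/\rho]$. The first term in \eqref{iter} is now at most $\eta(t)S(t)/2$.

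\textbf{4) Choice of the damping.} We first impose $q_J\le e^{-3}$ for all slots. An interval of length $3\delta$ contains two complete consecutive slots of each level, hence an active slot of each register. So the free response of a register over a time $\tau$ is bounded by $e^{3-\tau/\delta}\le e^{3-2\rho\tau}$ times its initial value. By \eqref{reg}, $|r|$ and $|b|$ are at most a gauge times $|\theta|+|\dot\theta|+|\nu|$. Variation of constants in \eqref{regi}, level after level, gives
\begin{equation}
\label{apri}
|\zeta(s)|\le C_*(s)\big(S(s)+\|\nu\|_s\big),\qquad s\ge t_0,
\end{equation}
with a gauge $C_*$ that is independent of the damping factors.

We now decrease each $q_J$ until
$$
3K\,\Pi_0(t)\,q_JC_*(t_J)\le\eta(t)/2
$$
for all $t\ge1/\rho$ in $[t_J,t_J+1/\rho]$. Then $K\Pi_0(t)Q\le\eta(t)(S(t)+\|\nu\|_t)/2$, and \eqref{iter} yields \eqref{estin} with $C=3\Pi_0+\eta$.

If $d$ is periodic and $R,\eta$ are constant, we give each level an even number of slots per period and repeat all choices periodically. Every gauge in the proof can then be taken constant.
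\end{proof}

\subsection{Main result}

Take $\phi$ and $\phil$ from Proposition \ref{pde}, put $\Lambda:=-2\rho I_{n_\xi}$ and define $B$ by \eqref{B}. Let $\sat$ be the componentwise projection onto a cube containing $\phi(X)$. The measurement is now $y=h(x)+\nu$, with $\nu$ bounded and measurable. The observer has state $\chi=\col(\xi,\zeta)$ and consists of
\begin{equation}
\label{obs}
\begin{aligned}
\dot\xi&=\Lambda\xi+B(\hat z,u)\\
\hat z&=\sat(\xi+\hat\theta)\\
\hat x&=\phil(\hat z),
\end{aligned}
\end{equation}
together with the estimator \eqref{filt} driven by
\begin{equation}
\label{rb}
\begin{aligned}
r_w&=y_w-\xi_w,&&|w|=0,\\
b_w&=\xi_{w0}+\sum_{i=1}^mu_i\xi_{wi}-\dot\xi_w,&&|w|<K.
\end{aligned}
\end{equation}
Here $\dot\xi$ stands for the right-hand side in \eqref{obs}. There is no algebraic loop, since $b$ does not appear in the output equation of \eqref{filt}.

\begin{proposition}
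\label{main}\rm
Consider the analytic input-affine system \eqref{sys}, \eqref{aff} and a compact set $X$, under Assumption {\bf A1} and the following one.
\begin{itemize}
\item[\bf A2] The signal $d$ is periodic and rough, for instance \eqref{wei} with any $\varepsilon>0$.
\end{itemize}
For all constants $R,\rho>0$ there is an observer \eqref{filt}, \eqref{obs}, \eqref{rb}, whose dynamics is periodic in $t$ and globally Lipschitz in $(\chi,y)$, such that
\begin{equation}
\label{res}
|\hat x(t)-x(t)|\le c\Big[(1+|\chi(t_0)|)e^{-\rho(t-t_0)}+C\|\nu\|_t\Big]^\gamma
\end{equation}
for all $t_0\ge0$, all $\chi(t_0)$, all inputs \eqref{inp} and all noises, as long as $x([t_0,t])\subset X$. The constants $c>0$, $\gamma\in(0,1]$ and the order $3n_\xi-2p$ depend only on the system and on $X$. The noise gain $C$ depends also on $d$, $R$ and $\rho$.
\end{proposition}

\begin{proof}
Define $\theta:=\phi(x)-\xi$ and $\tilde z:=\hat z-\phi(x)$. By \eqref{tree} and \eqref{rb}, the regression model \eqref{reg} holds. By \eqref{kkl},
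$$
\dot\theta=-2\rho\theta+B(\phi(x),u)-B(\hat z,u).
$$
Let $\ell$ be a Lipschitz constant of $B(\cdot,u)$ for $|u|\le R+\sup|d|$. Then
\begin{align*}
\|\theta\|_t&\le e^{-\rho(t-t_0)}|\theta(t_0)|+(\ell/\rho)\|\tilde z\|_t,\\
\|\dot\theta\|_t&\le2\rho\|\theta\|_t+\ell\|\tilde z\|_t .
\end{align*}
Hence
\begin{equation}
\label{sb}
S(t)\le c_1\big[\|\tilde z\|_t+(1+|\chi(t_0)|)e^{-\rho(t-t_0)}\big],
\end{equation}
with a constant $c_1$ that does not depend on the estimator. We choose the periodic estimator of Proposition \ref{est} with $\eta:=1/(2c_1)$.

The saturation gives $|\tilde z|\le|\hat\theta-\theta|$ and also $|\tilde z|\le D$, where $D$ is the diameter of the cube. For $t\ge t_0+1/\rho$ we use the first bound with \eqref{estin} and \eqref{sb}. For earlier times we use $D\le3De^{-\rho(t-t_0)}$. In both cases
$$
|\tilde z(t)|\le\tfrac12\|\tilde z\|_t+\tfrac12(6D+1+|\chi(t_0)|)e^{-\rho(t-t_0)}+C\|\nu\|_t.
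$$
The right-hand side multiplied by $e^{\rho t}$ is nondecreasing, so it also bounds $\|\tilde z\|_t$. Since $\|\tilde z\|_t\le D$ is finite, we obtain
$$
\|\tilde z\|_t\le(6D+1+|\chi(t_0)|)e^{-\rho(t-t_0)}+2C\|\nu\|_t.
$$
Together with \eqref{inv}, this proves \eqref{res} with $c=c_0(6D+2)^\gamma$.
\end{proof}

\subsection{Necessity of the assumptions}

Say that a system is \emph{tunable with $d$} if, for all compact $X$ and all $R>0$, there are $c,\gamma>0$ with the following property. For every $\rho>0$ and $t_0\ge0$, some causal estimator, using noise-free data from time $t_0$ on, achieves
$$
|\hat x(t)-x(t)|\le ce^{-\gamma\rho(t-t_0)}
$$
for all inputs \eqref{inp}, as long as $x([t_0,t])\subset X$. No structure is imposed on this estimator.

\begin{proposition}
\label{conv}\rm
For analytic input-affine systems the following statements hold.
\begin{itemize}
\item[(i)] A system is tunable with some continuous signal if and only if it is observable. It is then tunable with every periodic rough signal.
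\item[(ii)] Let $m=1$ and let $d$ be continuous and periodic. Every observable system is tunable with $d$ if and only if $d$ is Lipschitz on no interval.
\end{itemize}
\end{proposition}

\begin{proof}
Sufficiency is Proposition \ref{main}. For necessity, suppose that two trajectories in $X$ have the same input and output on $[t_0,t_1]$, with $t_1>t_0$. They share the estimate $\hat x(t_1)$. Letting $\rho\to\infty$, tunability forces them to coincide at $t_1$.

(i) In an unobservable system, two distinct initial states give equal outputs for all piecewise constant inputs. By continuous dependence on the input, the same holds for $u=d$ on a short interval. The two trajectories remain distinct and lie in a compact set, which contradicts tunability.

(ii) Let $d$ be Lipschitz on $[t_0,t_1]$. For $R$ large there is a command equal to $-d$ on this interval. The system $\dot x_1=ux_2$, $\dot x_2=0$, $y=x_1$ is observable. Its constant trajectories $(0,1)$ and $(0,-1)$ have the same output on $[t_0,t_1]$, so it is not tunable with $d$.
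\end{proof}

\subsection{Remarks}

\noindent{\bf R3}\quad Roughness is what allows one signal to serve all systems, bounds and rates. Once these data are fixed, finitely many sinusoids suffice. Indeed, the proof uses $d$ only through a bound on $|d|$ and through finitely many inequalities \eqref{kerin} per period. If these are imposed with a margin, they persist for every signal uniformly close to $d$, in particular for a long partial sum of \eqref{wei}.

\smallskip
\noindent{\bf R4}\quad For $\nu=0$ and $x$ in $X$, the set $\{\xi=\phi(x),\ \zeta=0\}$ is invariant. It is attractive by \eqref{sb}, \eqref{apri} and the decay of $\|\tilde z\|_t$. This agrees with the immersion and invariance viewpoint of \cite{YOZ}. Unlike the [KKL+PEB]O of that paper, \eqref{obs} feeds the estimate back into $B$, and it has no undamped integrator.

\smallskip
\noindent{\bf R5}\quad Analyticity enters Proposition \ref{main} only through \eqref{clos} and \eqref{inv}. Both hold, with $\gamma=1$, for a smooth system whose mapping $\phi$ is an injective immersion on $X$ for some $K$. In that case $\phi$ is bi-Lipschitz on $X$, and the bound \eqref{res} is linear in the noise.

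\smallskip
\noindent{\bf R6}\quad Cascades in which each block is tuned to the sensitivity of the next one appear, for triangular systems, in \cite{BPA}. The point of \eqref{aw} is that the command is absorbed into a Lipschitz unknown, so that the kernels need not depend on it.

\section{Non-Affine Systems and Output Feedback}
\label{sec4}

\subsection{Coordinate changes $\phi(x,u)$}

We now drop \eqref{aff} and consider the input-affine extension
\begin{equation}
\label{ext}
\dot x=f(x,u),\qquad\dot u=v+d,\qquad y_e=\col(h(x),u).
\end{equation}
It is observable whenever \eqref{sys} is. States with different values of $u$ have different outputs. For states $(x,u_0)$ and $(x',u_0)$, take a piecewise constant input that separates $x$ from $x'$. Approximate it in $L^1$ by uniformly bounded, continuous, piecewise affine inputs starting at $u_0$. A sufficiently close one still separates the two states.

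\begin{corollary}
\label{cor}\rm
Let the analytic system \eqref{sys} be observable and $X$ compact. Let $P$ be a periodic $C^1$ signal with rough derivative, such as a primitive of \eqref{wei}. Apply $u=\bar u+P$, where $|\bar u|,|\dot{\bar u}|,|\ddot{\bar u}|\le R$ and $\dot{\bar u}$ is Lipschitz and available to the observer. Then, for every $\rho>0$, there is a periodic observer with Lipschitz dynamics that satisfies \eqref{res}. Its order and the constants $c,\gamma$ depend only on the system, on $X$ and on the bound $R+\sup|P|$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{main} to \eqref{ext} on $X\times\{|u|\le R+\sup|P|\}$, with $v=\dot{\bar u}$ and $d=\dot P$.
\end{proof}

\subsection{Regulation without excitation assumptions}

To reach an equilibrium we let the probing signal decay. This is where the non-periodic form of Proposition \ref{est} is needed.

\begin{proposition}
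\label{sep}\rm
Consider the analytic system \eqref{sys} without noise, under Assumption {\bf A1} and the following one.
\begin{itemize}
\item[\bf A3] For some locally Lipschitz mapping $u_\star$, the origin of $\dot x_\star=f(x_\star,u_\star(x_\star))$ is globally asymptotically stable.
\end{itemize}
For every compact set $X_0$ and every $\epsilon>0$ there is a finite-dimensional, time-varying output feedback, whose gains may be unbounded in time, with the following property. If the controller starts from zero and $x(0)=x_\star(0)\in X_0$, every maximal closed-loop solution is defined on $[0,\infty)$ and satisfies
$$
\sup_{t\ge0}|x(t)-x_\star(t)|\le\epsilon,\qquad\lim_{t\to\infty}x(t)=0.
$$
\end{proposition}

\begin{proof}
Let $X$ be a compact set containing the $2\epsilon$-neighborhood of all trajectories $x_\star$ issued from $X_0$. Put $k_0:=\max_X|u_\star|$ and $U:=\{|u|\le k_0+1\}$.

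\textbf{1) Tolerance of the state feedback.} There is $\sigma\in(0,1)$ such that $|x-x_\star|\le\epsilon$ for as long as
\begin{equation}
\label{tol}
u(t)\in U,\qquad|u(t)-u_\star(x(t))|\le\sigma\ \text{ for }t\ge\sigma.
\end{equation}
To see this, take a smooth, proper, strict Lyapunov function $V$ for the state feedback loop, and a set $\Omega:=\{V\le\beta\}$, $\beta>0$, contained in $\{|x|\le\epsilon/2\}$. For small $\sigma$, the set $\Omega$ is forward invariant under \eqref{tol} from time $\sigma$ on. All trajectories $x_\star$ lie in $\{V\le\beta/2\}$ after a common time $t_1\ge1$. By Gronwall's lemma, for small $\sigma$ we have $|x-x_\star|\le\epsilon$ on $[0,t_1]$ and $x(t_1)\in\Omega$. Afterwards both trajectories stay in $\Omega$, which proves the claim.

If moreover $u-u_\star(x)\to0$, then $V$ eventually decreases at a uniform rate on each shell $\{\beta'\le V\le\beta\}$, $\beta'>0$. In that case $x\to0$.

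\textbf{2) The controller.} Let $P_0$ be a periodic $C^1$ signal with $|P_0|\le1$ and rough derivative, and put $P(t):=\frac\sigma2e^{-t}P_0(t)$. The signal $d:=\dot P$ is rough, because a nontrivial Lipschitz relation for $d$ gives one for $\dot P_0$. With $\mu(t):=\mu_0e^t$ and $\mu_0\ge1$, define
\begin{equation}
\label{ctrl}
\begin{aligned}
\dot s_1&=\mu(t)\big[\sat_{k_0}\big(u_\star(\hat x)\big)-s_1\big]\\
\dot s_2&=\mu(t)(s_1-s_2)\\
u&=s_2+P(t),
\end{aligned}
\end{equation}
where $\sat_{k_0}$ projects each component onto $[-k_0,k_0]$. Whatever $\hat x$ is, we have $|s_1|,|s_2|\le k_0$ and $u\in U$. Moreover, $v:=\dot s_2$ satisfies
$$
|v|,\ |\dot v|\le R(t):=6(k_0+1)\mu(t)^2.
$$
Let $\ell$ bound the rate of change of $u_\star(x(t))$ while $(x,u)\in X\times U$. Fix $\mu_0$ so that
\begin{equation}
\label{mu}
4k_0e^{-\mu_0\sigma/3}+2\ell/\mu_0\le\sigma/4.
\end{equation}

Apply Proposition \ref{pde} to \eqref{ext} on $X\times U$. The signal $\theta:=\phi(x,u)$ satisfies the regression model of Proposition \ref{est} for the input $v+d$, with $r=y_e$, $b=0$ and $\nu=0$. We use that estimator with $\rho:=3/\sigma$ and the gauge $R$ above, and let $\hat x$ be the $x$-component of $\phil(\hat\theta)$. While $x\in X$, the quantity $S(t)$ is bounded by a gauge that does not depend on the estimator. By \eqref{inv} and \eqref{estin} we can thus choose the gauge $\eta$ so that, while $x\in X$,
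$$
|u_\star(\hat x(t))-u_\star(x(t))|\le\tfrac\sigma4e^{-t},\qquad t\ge\sigma/3.
$$

\textbf{3) The closed loop.} Put $e_i:=|s_i-u_\star(x)|$, which is at most $2k_0$ while $x\in X$. For $t\ge\sigma/3$, and while $x\in X$,
$$
\dot e_1\le-\mu\big(e_1-\tfrac\sigma4e^{-t}\big)+\ell,\qquad
\dot e_2\le-\mu(e_2-e_1)+\ell.
$$
Integrating the first inequality from $\sigma/3$ and the second from $2\sigma/3$, and using \eqref{mu}, we get $e_2\le\sigma/2$ for $t\ge\sigma$. Hence \eqref{tol} holds up to the first exit from $X$. By the first step there is no such exit. The estimator is linear, so the solution exists for all time. Since $\mu\to\infty$, the two inequalities give $e_1,e_2\to0$. As $P\to0$, we have $u-u_\star(x)\to0$, and therefore $x\to0$.
\end{proof}

\subsection{Remarks}

\noindent{\bf R7}\quad Semiglobal stabilization and recovery of the state feedback trajectories are classical under uniform observability \cite{TP,AK}, and the use of saturation with a fast observer is taken from there. Without uniform observability, Coron \cite{COR} obtains local stabilization, and Shim and Teel \cite{ST} obtain semiglobal practical stabilization by alternating observation and control phases. The semiglobal exponential result of \cite{ABGSS} assumes observability at the target. Proposition \ref{sep} gives exact regulation and trajectory recovery without that assumption. It does not assert Lyapunov stability of the origin or robustness to noise.

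\section{Examples}
\label{sec5}

\subsection{A system for which one sinusoid is not enough}

Consider, on $X=[-1,1]^5$, the system
\begin{equation}
\label{exa}
\begin{aligned}
\dot x_1&=x_2+ux_4,&\dot x_2&=x_3,&\dot x_3&=ux_5^3,\\
\dot x_4&=0,&\dot x_5&=x_5\sin(x_1x_5),&y&=x_1.
\end{aligned}
\end{equation}
The following facts hold.
\begin{itemize}
\item[\bf F1] \emph{It is observable.} The nonzero functions $\phi_w$ of depth at most three are $x_1,x_2,x_4,x_3$ and $z:=x_5^3$. The only nonzero one of depth four is $3z\sin(x_1z^{1/3})$, which is Lipschitz in $(x_1,z)$ on bounded sets. So Proposition \ref{pde} holds with $K=3$ and $\gamma=1/3$.
\item[\bf F2] \emph{The rank condition fails at $x_5=0$}, because all deeper functions $\phi_w$ are multiples of $x_5^3$.
\item[\bf F3] \emph{Every constant input is singular.} The points $(0,-u\beta,0,\beta,0)$, $\beta\in\rea$, are equilibria with $y=0$.
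\item[\bf F4] \emph{Every sinusoid is singular.} For $u=\varepsilon\sin\omega t$, the trajectories
$$
x=\big(0,\ -\beta^3u/\omega^2,\ -\beta^3\dot u/\omega^2,\ \beta^3/\omega^2,\ \beta\big)
$$
have $y=0$. They lie in $X$ when $|\beta|\le1$ and $0<\varepsilon\le1\le\omega$.
\end{itemize}
Thus no observer exists on $X$ for all commands, either without probing or with one small, fast sinusoid. With the signal \eqref{wei}, Proposition \ref{main} provides one for every $R$ and $\rho$.

\subsection{Explicit kernels}

For $m=1$ and the signal \eqref{wei}, the kernels of Proposition \ref{ker} are ordinary synchronous detectors. Let $\psi\ge0$ be smooth, with unit integral and with support inside $J$ close to $t_1$. Set
$$
\kappa_1(t):=\frac{2^{1+\alpha_1j}}{\varepsilon}\,\psi(t)\cos(2\pi2^jt),\qquad
\kappa_0:=\psi-d(t_1)\kappa_1.
$$
Let $|a|,|\dot a|\le1$. Integration by parts gives $\int\psi a_i\cos\omega t\,dt=O(1/\omega)$, uniformly in $a$. In the expansion of $\kappa_1Ta$, every term other than $\psi a_1$ oscillates with angular frequency at least $\pi2^j$. Therefore
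$$
\int\kappa_1\,Ta\,dt=\int\psi a_1\,dt+O\big(2^{-(1-\alpha_1)j}\big).
$$
Inequality \eqref{kerin} follows by first concentrating $\psi$ near $t_1$ and then taking $j$ large.

\section{Concluding Remarks}
\label{sec6}

For analytic input-affine systems on compact sets, with commands of bounded amplitude and rate, one fixed probing signal makes observability equivalent to the existence of arbitrarily fast observers with a fixed overshoot bound. These observers can be taken finite-dimensional and robust to noise. The PDE of \cite{YOZ} always has a solution once finitely many virtual outputs are admitted, and a linear estimator closes the loop that supplies them.

Several questions remain.
\begin{itemize}
\item The order $3n_\xi-2p$ grows exponentially with the depth $K$, and we have no bound on $K$ in terms of $n$. Can the order be bounded in terms of the dimensions alone, as it is for autonomous KKLOs?
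\item The noise gain $C$ is finite, but we have not estimated it, and it may be very large for small probing or high rates. The optimal trade-off between these quantities is not addressed here.
\item Roughness is sufficient for every $m$, but we have proved it necessary only for $m=1$.
\end{itemize}

\end{document}
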